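# Exponential Quantum Speedups for Nonlinear Means from the Generalized Grover Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum mean estimators improve quadratically on classical sampling. We show that the generalized Grover operator, with a different reflection, estimates a much larger family of means at the same cost, and that the improvement can then be exponential. Let $Q$ be a random matrix with spectrum in $[1,\kappa]$. Every operator mean of $Q$ can be estimated, in any given direction, to relative error $\varepsilon$ with $O(\sqrt\kappa/\varepsilon)$ quantum experiments. This is already optimal for the scalar arithmetic mean. The same bound holds, with an efficient circuit, for the least expected cost of a quadratic team problem, in which several agents act on private signals. For two agents we show that the classical Monte Carlo complexity is $\varepsilon^{-\Theta(\sqrt\kappa)}$. When the simulator is given as code, the problem is PromiseBQP-complete.

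## I. Introduction

Estimating a mean is the basic step of Monte Carlo computation. Kothari and O'Donnell [2] obtained the optimal quantum rate from a Grover operator whose oracle applies complex phases. Tang [1] computed the spectrum of this operator exactly and used it to sharpen the multivariate estimator of Ref. [3]. The univariate result is as follows.

**Theorem I.1 (Previous Best Estimator [1, 2], Rephrased).** With $O(n\log\frac1\delta)$ quantum experiments for a real random variable $X$, one can estimate $\mathbb E[X]$ within $\sqrt{\operatorname{Var}X}/n$ with probability at least $1-\delta$.

For $X\in[1,\kappa]$, relative error $\varepsilon$ thus costs $O(\sqrt\kappa/\varepsilon)$ experiments, against $\Theta(\kappa/\varepsilon^2)$ classical samples. Tang suggests that the operator should give algorithms without logarithmic overhead for related tasks. His estimators, however, rely on the linearity of the expectation. Nonlinear quantities have been treated by calling a mean estimator recursively [4, 5], which costs $O(\varepsilon^{-1}\log^{3D+1}\frac1\varepsilon)$ at nesting depth $D$ in Ref. [4]. That speedup is again close to quadratic.

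We ask which means the operator can estimate directly, and how large its advantage can be. Call $\tilde J$ an *$\varepsilon$-estimate* of $J>0$ if $|\ln(\tilde J/J)|\le\varepsilon$.

The first answer concerns *operator means* (Definition II.2), the multivariable version of the means of Kubo and Ando [6]. They include the harmonic mean, the Riemannian or Karcher mean, and the matrix power means.

**Theorem I.2 (Main Result for Operator Means).** Let $M$ be an operator mean and $v$ a unit vector. Given quantum experiments for a random matrix with $I\preceq Q\preceq\kappa I$, there is an algorithm that outputs an $\varepsilon$-estimate of $v^\dagger M(Q)v$ with probability at least $1-\delta$. It uses
$$O\Big(\frac{\sqrt\kappa}{\varepsilon}\log\frac1\delta\Big)$$
experiments, with an absolute implied constant. For $\kappa\ge2$, $\varepsilon\le1/40$ and $\delta=1/3$, the scalar arithmetic mean already requires $\Omega(\sqrt\kappa/\varepsilon)$ experiments.

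The second answer concerns the quadratic team problem of Radner [9]. Each of $m$ agents sees a private signal $Y_i$ and chooses an action $x^i(Y_i)$. We want the least expected cost
$$J=\min_{x^1,\dots,x^m}\mathbb E[x^{\mathsf T}Qx],\qquad x=\big(1,x^1(Y_1),\dots,x^m(Y_m)\big).\tag{1}$$
With no agents, $J$ is an ordinary mean. If the signals are increasing histories of one process, Eq. (1) is a multistage stochastic quadratic program.

**Theorem I.3 (Main Result for Teams).** Given a team problem with $I\preceq Q\preceq\kappa I$, there is an algorithm that outputs an $\varepsilon$-estimate of $J$ with probability at least $1-\delta$. It takes

- $O(\frac{\sqrt\kappa}{\varepsilon}\log\frac1\delta)$ steps, each with $O(1)$ calls to the experiment, to each signal and to each synthesizer, and polynomially many other gates;
- $O(1)$ registers for experiments and a counter of $O(1+\log\kappa)$ qubits.

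**Theorem I.4 (Main Result for Classical Complexity).** There is a constant $\varepsilon_0>0$ such that the following hold for teams of two agents.

(a) For all $\kappa\ge18$ and $\varepsilon\le\varepsilon_0$, the worst-case number of evaluations of $Q$ that a classical algorithm needs to find an $\varepsilon$-estimate with probability $2/3$ is
$$(1/\varepsilon)^{\Theta(\sqrt\kappa)}.$$
The lower bound holds when each agent chooses two real numbers, and the algorithm knows the distribution and the signals and may evaluate $Q$ at any outcome.

(b) If the instance is given by circuits, with $\kappa$ and the dimension in unary, then finding a $10^{-3}$-estimate is PromiseBQP-complete.

At fixed precision, the comparison is $\Theta(\sqrt\kappa)$ against $2^{\Theta(\sqrt\kappa)}$. At fixed $\kappa$, the speedup in $1/\varepsilon$ is a polynomial whose degree grows without bound as $\kappa$ increases. The only promise on $Q$ is the bound on its spectrum.

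Several ingredients come from earlier work.

- Theorem III.2 extends Tang's eigenvector. It describes a *transducer* in the sense of Belovs, Jeffery and Yolcu [10], whose counter construction we use.
- The constrained means defined below are close to span program witness sizes and effective resistances, whose estimation is studied in Refs. [11–13]. Once Eq. (1) is put in this form, the methods of Ref. [13] also give its query bound up to logarithmic factors. Span programs were already known to give superpolynomial speedups for Boolean trees under a promise [14].
- Lemma IV.1 is a finite version of the representation theorems for operator monotone functions [15, 16]. We include a short proof.
- The hard instance uses a Feynman–Kitaev clock and Forrelation [17]. Related hardness results are known for sparse linear systems and matrix functions [18, 19]. Here the system must come from two fixed signals and from a cost that is well conditioned at every outcome.

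Sec. II gives definitions and primitives. Sec. III analyzes the Grover operator and builds the basic estimator. Sec. IV proves Theorems I.2 and I.3, and Sec. V proves Theorem I.4. Sec. VI discusses applications and limits.

## II. Preliminaries

### A. Notations and Definitions

We fix a finite probability space $(\Omega,p)$ and take $\delta\le1/3$. A *synthesizer* $\mathcal P$ prepares $|\mathbf 1\rangle=\sum_k\sqrt{p_k}|k\rangle$. A random matrix $Q$ is a family $(Q_k)_{k\in\Omega}$ of Hermitian $d\times d$ matrices.

A *quantum experiment* is a call to $U:|k\rangle|0\rangle\mapsto|k\rangle|Q_k\rangle$ or to its inverse. The second register is finite, so there are finitely many possible inputs. As in Ref. [1], we ignore errors from arithmetic and gate synthesis.

We also write $Q$ for the operator $\sum_k|k\rangle\langle k|\otimes Q_k\otimes I$ on $\mathcal H=\mathbb C^\Omega\otimes\mathbb C^d\otimes\mathcal K$, where $\mathcal K$ is a finite-dimensional auxiliary space.

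**Definition II.1 (Constrained Mean).** A *constraint* is a unit vector $e\in\mathcal H$ and a subspace $\mathcal S\perp e$, neither depending on $Q$. A vector $x$ is *stationary* if
$$x\in e+\mathcal S\quad\text{and}\quad Qx\perp\mathcal S.$$
The *constrained mean* is then $J=\langle e,Qx\rangle=\langle x,Qx\rangle$.

The number $J$ is real. It does not depend on the stationary vector, since $\langle x',Qx\rangle$ equals the value for both $x$ and $x'$. If $Q\succ0$, the stationary vector is the unique minimizer of $\langle x,Qx\rangle$ on $e+\mathcal S$. The expectation is the case $d=1$, $e=|\mathbf 1\rangle$, $\mathcal S=0$.

**Definition II.2 (Operator Mean).** An operator mean $M$ maps each tuple $A=(A_k)_{k\in\Omega}$ of positive definite matrices, of any common size, to a positive definite matrix of that size. It satisfies:

(a) $M(A)\preceq M(B)$ if $A_k\preceq B_k$ for all $k$;

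(b) $M(C^\dagger AC)=C^\dagger M(A)C$ for invertible $C$;

(c) $M(A\oplus B)=M(A)\oplus M(B)$ and $M(I,\dots,I)=I$.

One example is the Karcher mean, the solution $G$ of $\mathbb E[\log(G^{-1/2}AG^{-1/2})]=0$ [7]. The matrix power means with exponent in $[-1,1]$ are others [8]. The axioms are preserved when operator means are substituted into an operator mean.

**Definition II.3 (Team Problem).** A team problem consists of signals $Y_1,\dots,Y_m$, which are functions on $\Omega$, and a real symmetric random matrix $Q$ of size $d=1+\sum_id_i$. Agent $i$ acts in $\mathbb R^{d_i}$, and the value is given by Eq. (1). An algorithm can evaluate the signals and can resample the outcome given a signal. Quantumly, resampling is a *conditional synthesizer*
$$\mathcal P_i|y\rangle|0\rangle=|y\rangle\sum_k\sqrt{\mathbb P[k\mid Y_i=y]}\,|k\rangle.$$

If the outcome is a string of fair bits and each agent sees some of them, $\mathcal P_i$ copies the observed bits and applies Hadamard gates to the rest.

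### B. Primitives

Given a controlled unitary $\mathcal C$ and a state $\xi$, the Hadamard test produces a $\pm1$ variable with mean $\operatorname{Im}\langle\xi,\mathcal C\xi\rangle$. We combine it with the following form of the log log trick of Refs. [1, 2], proved in Appendix A.

**Lemma II.4 (Refinement).** Let $w\in[-\rho_0,\rho_0]$ be unknown. Suppose that for all $\ell$ and $0<\rho\le\rho_0$ there is a test of cost $O(A/\rho)$ that returns $\operatorname{sign}(w-\ell)$ with probability at least $2/3$ whenever $\rho/2\le|w-\ell|\le\rho$. Then at cost $O(\frac A\eta\log\frac1\delta)$ one finds, with probability at least $1-\delta$, a point of $[-\rho_0,\rho_0]$ within $\eta$ of $w$.

**Theorem II.5 (Counting [20]).** For $0\le t<t'\le n/2$, distinguishing $n$-bit strings of weight $t$ from those of weight $t'$ takes $\Omega\big(\sqrt{t(n-t)}/(t'-t)\big)$ quantum queries.

For real functions on $\{0,1\}^r$, write $\langle f,g\rangle=2^{-r}\sum_bf(b)g(b)$ and $(Hf)(b)=2^{-r/2}\sum_y(-1)^{y\cdot b}f(y)$. For $f_0,\dots,f_h:\{0,1\}^r\to\{\pm1\}$, let $D_j$ be multiplication by $f_j$, and put
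$$\Phi=\langle f_h,\,HD_{h-1}H\cdots D_1Hf_0\rangle.$$

**Theorem II.6 (Forrelation [17]).** Consider distinguishing $\Phi\ge3/5$ from $|\Phi|\le1/100$. For $h=1$ this takes $\Omega(2^{r/2}/r)$ randomized queries. If $h$ is polynomial in $r$ and the functions are given by circuits, it is PromiseBQP-complete.

## III. Key Subroutine Analysis

Throughout this section, $(e,\mathcal S)$ is a constraint and $x$ is a stationary vector with value $J$.

### A. Analysis of the Grover Operator

We adjoin to $\mathcal H$ one more basis state $\star$.

**Definition III.1 (Constrained Grover Operator).** For $\lambda>0$, let $\mathcal G=\mathcal R\mathcal O$. The phase oracle $\mathcal O$ fixes $\star$ and acts on $\mathcal H$ as
$$e^{2i\arctan Q}=(1+iQ)(1-iQ)^{-1}.$$
The reflection $\mathcal R$ is $+1$ on $\mathcal S\oplus\mathbb C(\sqrt\lambda\star+e)$ and $-1$ on the orthogonal complement.

The reflection needs no experiment. The oracle needs two: compute $Q_k$, apply the corresponding $d\times d$ unitary, and uncompute.

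**Theorem III.2 (Key Property).** There is a vector $c\in\mathcal H$ with
$$\mathcal G(\star+c)=e^{2i\arctan(J/\lambda)}\star+c,\qquad\|c\|^2=\frac{\lambda\,(\|x\|^2+\|Qx\|^2)}{\lambda^2+J^2}.$$

*Proof.* Let $y=\sqrt\lambda\star+x$ and $z=(J/\sqrt\lambda)\star-Qx$. Since $x-e\in\mathcal S$, we have $\mathcal Ry=y$. The vector $z$ is orthogonal to $\mathcal S$, and $\langle\sqrt\lambda\star+e,z\rangle=J-J=0$. Hence $\mathcal Rz=-z$. It follows that
$$\sqrt\lambda\big(1-\tfrac{iJ}\lambda\big)\star+(1-iQ)x\ \overset{\mathcal O}{\longmapsto}\ y-iz\ \overset{\mathcal R}{\longmapsto}\ y+iz=\sqrt\lambda\big(1+\tfrac{iJ}\lambda\big)\star+(1-iQ)x.$$
Divide by $\sqrt\lambda(1-iJ/\lambda)$, and use $\|(1-iQ)x\|^2=\|x\|^2+\|Qx\|^2$. ∎

For the ordinary expectation, Tang's eigenvalue equation $\mathbb E[\tan\frac{\theta-\alpha}2]=0$ with $\theta=2\arctan Q$ has the root $\alpha=0$ exactly when $\mathbb E[Q]=0$. His eigenvector is then proportional to $(1-iQ)|\mathbf 1\rangle$, and so is $c$. Theorem III.2 is exact for every $J$ and needs no truncation.

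### B. Quantum Subroutine

To make the effect of $c$ small, we use $L$ extra basis states $\star_1,\dots,\star_L$, held in a counter. Fix a phase $\phi$ and set
$$\gamma=2\arctan(J/\lambda)-\phi.$$
Let $\mathcal G_j$ act as $\mathcal G$ on $\mathbb C\star_j\oplus\mathcal H$, followed by multiplication of $\star_j$ by $e^{-i\phi}$. It fixes the other extra states. Put $\mathcal C=\mathcal G_L\cdots\mathcal G_1$ and $\xi=L^{-1/2}\sum_j\star_j$.

**Theorem III.3 (State Distance Bound).** For every $N\in\mathbb N$,
$$\|\mathcal C^N\xi-e^{iN\gamma}\xi\|\le(2+N|\gamma|)\,\|c\|/\sqrt L.$$
If $0.46\le N|\gamma|\le2$ and $L\ge1600\|c\|^2$, the Hadamard test on $\mathcal C^N$ and $\xi$ returns $\operatorname{sign}\gamma$ with probability at least $2/3$. It uses $2NL$ experiments.

*Proof.* Let $c'=c/\sqrt L$. Applying Theorem III.2 for $j=1,\dots,L$ in turn gives $\mathcal C(\xi+c')=e^{i\gamma}\xi+c'$. This differs from $e^{i\gamma}(\xi+c')$ by at most $|\gamma|\|c'\|$. By unitarity, the difference after $N$ applications is at most $N|\gamma|\|c'\|$. Removing $c'$ at the start and at the end adds $2\|c'\|$.

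Under the stated conditions the bound is at most $0.1$. The mean of the test therefore has the sign of $\gamma$, and its absolute value is at least $\sin0.46-0.1>1/3$. ∎

### C. Constrained Mean Value Estimator

**Theorem III.4 (Additive Error).** Given $a,b>0$ with $\|x\|\le a$ and $\|Qx\|\le b$, one can estimate $J$ within $ab/n$, with probability at least $1-\delta$, using $O(n\log\frac1\delta)$ experiments.

*Proof.* Use the Grover operator of $(a/b)Q$ with $\lambda=2a^2$. Then $\|c\|\le1$, and the phase in Theorem III.2 is $w=2\arctan\frac J{2ab}$. Since $|J|\le ab$, we have $|w|\le1$.

Given $\ell$ and $\rho\le1$, take $\phi=\ell$, $N=\lceil1/\rho\rceil$ and $L=1600$. If $\rho/2\le|w-\ell|\le\rho$, then $N|\gamma|\in[1/2,2]$, so Theorem III.3 supplies the test for Lemma II.4. Find $\tilde w\in[-1,1]$ within $\frac1{2n}$ of $w$, and output $2ab\tan(\tilde w/2)$. This function of $\tilde w$ is $2ab$-Lipschitz on $[-1,1]$. ∎

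For $\mathcal S=0$ this recovers Theorem I.1 in the case of a known second-moment bound. For relative error, the scale of $J$ is unknown, so we refine $\lambda$ instead of $\phi$.

**Theorem III.5 (Relative Error).** If $I\preceq Q\preceq\kappa I$, one can find an $\varepsilon$-estimate of $J$, with probability at least $1-\delta$, using $O(\frac{\sqrt\kappa}\varepsilon\log\frac1\delta)$ Grover steps.

*Proof.* Divide $Q$ by $\sqrt\kappa$, so that its spectrum lies in $[\kappa^{-1/2},\kappa^{1/2}]$. Then $I+Q^2\preceq2\sqrt\kappa\,Q$, which gives
$$\|x\|^2+\|Qx\|^2\le2\sqrt\kappa\,J.$$
Since $\|x\|\ge1$ and $e$ is feasible, $w=\ln J$ satisfies $|w|\le\rho_0=\frac12\ln\kappa$.

Given $\ell$ and $\rho\le\rho_0$, take
$$\lambda=\exp\ell,\qquad\phi=\frac\pi2,\qquad N=\Big\lceil\frac1\rho\Big\rceil,\qquad L=\Big\lceil\frac{1600\sqrt\kappa}{\cosh(\rho/2)}\Big\rceil.$$
Put $u=w-\ell$. Then $\gamma=2\arctan(\exp u)-\pi/2$ has the sign of $u$, and
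$$\sin\gamma=\tanh u,\qquad|\gamma|\le\min\{|u|,\pi/2\},\qquad\|c\|^2\le\frac{\sqrt\kappa}{\cosh u}.$$
Suppose that $\rho/2\le|u|\le\rho$. Then $L\ge1600\|c\|^2$. There are two cases.

- If $\rho\ge1$, then $N=1$ and $0.46<\tanh\frac12\le|\gamma|\le\pi/2$. Also $NL=O(\sqrt\kappa/\rho)$, because $\cosh(\rho/2)\ge\rho/2$ and $\rho\le\sqrt\kappa$.
- If $\rho<1$, then $\rho\tanh\frac12\le\tanh\frac\rho2\le|\gamma|\le\rho$ and $1\le N\rho\le2$. Thus $N|\gamma|\in[0.46,2]$, and again $NL=O(\sqrt\kappa/\rho)$.

Theorem III.3 therefore gives the test for Lemma II.4 with $A=\sqrt\kappa$. Take $\eta=\varepsilon$. ∎

## IV. Nonlinear Mean Value Estimators

### A. Operator Means

An operator mean need not come with a formula. We show that its axioms alone produce a suitable reflection.

**Lemma IV.1 (From Operator Means to Constraints).** Let $M$ be an operator mean, $v\in\mathbb C^d$ a unit vector, and $\mathcal D$ a finite set of positive definite random $d\times d$ matrices. There is one constraint whose constrained mean equals $v^\dagger M(Q)v$ for every $Q\in\mathcal D$.

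*Proof.* We first recall the standard argument that $M$ is concave. Axiom (b) makes $M$ homogeneous, and together with (a) this gives continuity. Let $C=(A+B)/2$ and $R=\frac1{\sqrt2}\left(\begin{smallmatrix}I&I\\I&-I\end{smallmatrix}\right)$. For each $\eta>0$ there is a $\tau$ such that
$$R(A_k\oplus B_k)R\preceq(1+\eta)C_k\oplus\tau I\quad\text{for all }k.$$
Apply $M$ and compare upper left blocks. This gives $\frac12(M(A)+M(B))\preceq(1+\eta)M(C)$. Let $\eta\to0$.

Now add the constant input $I$ to $\mathcal D$, and put
$$Z_k=\bigoplus_{Q\in\mathcal D}Q_k,\qquad\mathbf v=\bigoplus_{Q\in\mathcal D}v,\qquad\nu=d|\mathcal D|.$$
The function $\varphi(A)=\mathbf v^\dagger M(A)\mathbf v$ is concave on tuples of positive definite $\nu\times\nu$ matrices. Hence there are Hermitian matrices $\Gamma_k$ with
$$\varphi(A)\le\varphi(Z)+\sum_k\operatorname{tr}\big(\Gamma_k(A_k-Z_k)\big)\quad\text{for all }A.$$
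Axiom (a) forces $\Gamma_k\succeq0$.

Substitute $A=(I+tB)^\dagger Z(I+tB)$, where $B$ is any complex matrix and $t$ is small and real. By axiom (b), both sides are polynomials in $t$. They agree at $t=0$, so their derivatives agree there. Since $B$ is arbitrary,
$$\mathbf v\mathbf v^\dagger M(Z)=\sum_k\Gamma_kZ_k.\tag{2}$$

Factor $\Gamma_k=F_kF_k^\dagger$, and let $F_k^Q$ be the $d\times\nu$ block row of $F_k$ indexed by $Q$. Regard $x^Q=(F_k^Q)_k$ as a vector in $\mathbb C^\Omega\otimes\mathbb C^d\otimes\mathbb C^\nu$. By axiom (c), the trace of the $(Q',Q)$ block of Eq. (2) reads
$$v^\dagger M(Q)v=\langle Qx^Q,x^{Q'}\rangle\quad\text{for all }Q,Q'\in\mathcal D.\tag{3}$$

Set $e=x^I$ and $\mathcal S=\operatorname{span}\{x^{Q'}-e:Q'\in\mathcal D\}$. Taking $Q=I$ in Eq. (3) shows that $\|e\|=1$ and $\mathcal S\perp e$. The left side of Eq. (3) does not depend on $Q'$, so $Qx^Q\perp\mathcal S$. Thus $x^Q$ is stationary for $Q$, with value $v^\dagger M(Q)v$. ∎

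*Proof of Theorem I.2.* Apply Lemma IV.1 to the set of all possible inputs, and then apply Theorem III.5.

For the lower bound, let $\Omega$ be uniform of large size $n$. Let $Q_k=\kappa$ on $t$ or $t'$ outcomes and $Q_k=1$ elsewhere, where $t=\lfloor\frac n{4\kappa}\rfloor$ and $t'=\lceil(1+40\varepsilon)t\rceil$. The two means have ratio at least $1+4\varepsilon>\exp(2\varepsilon)$, so an $\varepsilon$-estimate separates them. Theorem II.5 gives $\Omega(\sqrt\kappa/\varepsilon)$. ∎

**Remark IV.2 (Converse).** Every constraint with $d=1$ defines an operator mean by
$$v^\dagger M(A)v=\min\{\langle x,Ax\rangle:\ x\in v\otimes e+\mathbb C^\nu\otimes\mathcal S\}.$$
Axioms (a) and (c) are immediate, and (b) follows by substituting $(C\otimes I)x$ for $x$. So on any finite set of positive scalar inputs, the constrained means are exactly the restrictions of operator means.

### B. Team Problems

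For teams, the reflection is explicit and cheap.

*Proof of Theorem I.3.* Identify a random vector $x$ with $\sum_k\sqrt{p_k}|k\rangle\otimes x_k$, so that $\langle x,Qx\rangle=\mathbb E[x^\dagger Qx]$. Let $e$ be the constant vector $(1,0,\dots,0)$. Let $\mathcal S$ consist of the random vectors whose coordinate $0$ vanishes and whose $i$-th block is a function of $Y_i$. Since $Q$ is real, the minimizer on $e+\mathcal S$ is real. The constrained mean is therefore the value in Eq. (1), and Theorem III.5 applies.

It remains to implement $\mathcal R$. On the block of agent $i$, compute $y=Y_i(k)$, apply $\mathcal P_i\big(I\otimes(2|0\rangle\langle0|-I)\big)\mathcal P_i^\dagger$, and uncompute $y$. This reflects about the functions of $Y_i$. On coordinate $0$ together with $\star$, reflect about the normalization of $\sqrt\lambda\star+e$, which one call to $\mathcal P$ prepares. All work registers are reused, and $L=O(\sqrt\kappa)$. ∎

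## V. Classical Complexity

### A. A Hard Team

Two agents watch a stream of random bits through windows that are one step apart. Each knows its own time, but in general not whether it is ahead of the other agent or behind.

Fix $r\ge2$, functions $f_0,\dots,f_h$ as in Sec. II B, and a real number $s\ge2$. Put $T=hr$. An outcome is a uniformly random pair $(t,b)\in\{1,\dots,T\}\times\{0,1\}^r$. The two signals are
$$\text{earlier: }(t-1;\,b_1,\dots,b_{r-1}),\qquad\text{later: }(t;\,b_2,\dots,b_r).$$
The first agent receives the signal with even time, and the second receives the other. Given a signal, the outcome is uniform on at most four explicit possibilities, so the conditional synthesizers are simple.

Let $\alpha,\beta\in\mathbb R^2$ be the actions taken on the earlier and later signals, with components indexed by $\{0,1\}$. Set $\chi_t=f_j$ if $t=jr$ with $0<j<h$, and $\chi_t=1$ otherwise. Define $Q_{(t,b)}$ by the quadratic form
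$$\begin{aligned}x_0^2+|\alpha|^2+|\beta|^2&+(s^2-1)\Big(\beta_{b_1}-\chi_t(b)\,\frac{\alpha_0+(-1)^{b_r}\alpha_1}{\sqrt2}\Big)^2\\&+2s\,\mathbf 1_{t=1}\big(\alpha_{b_r}-f_0(b_r,b_1,\dots,b_{r-1})\,x_0\big)^2\\&+2s\,\mathbf 1_{t=T}\big(\beta_{b_1}-f_h(b)\,x_0\big)^2.\end{aligned}\tag{4}$$
Each of the three linear forms in parentheses has a coefficient vector of squared norm $2$, and at most one indicator is nonzero. Hence
$$I\preceq Q\preceq(2s^2+4s-1)I\preceq2(s+1)^2I.$$
Each $Q_{(t,b)}$ depends on at most one value of one function $f_j$.

**Lemma V.1 (Value of the Hard Team).** With $q=\frac{s-1}{s+1}$,
$$J=1+\frac{2s}T\big(1-q^T\Phi\big).$$

*Proof.* Let $u_t(a,y)$ be component $a$ of the action taken on the signal $(t;y)$. A pair of strategies is the same thing as a list $u_0,\dots,u_T$ of real functions on $\{0,1\}^r$. Define
$$(Wu)(b)=\frac1{\sqrt2}\sum_{a\in\{0,1\}}(-1)^{ab_r}\,u(a,b_1,\dots,b_{r-1}),\qquad W_t=\chi_tW.$$
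The map $W$ is a one-bit Hadamard transform followed by a cyclic shift. It is orthogonal, and $W^r=H$.

At $x_0=1$, the expectation of Eq. (4) is $1+\mathcal E/T$, where
$$\mathcal E=\sum_{t=1}^T\Big(2\|u_{t-1}\|^2+2\|u_t\|^2+(s^2-1)\|u_t-W_tu_{t-1}\|^2\Big)+2s\|u_0-f_0\|^2+2s\|u_T-f_h\|^2.$$
Substitute $u_t=W_t\cdots W_1z_t$ and $g=(W_T\cdots W_1)^{-1}f_h$. Then $\|f_0\|=\|g\|=1$ and $\langle f_0,g\rangle=\Phi$. We obtain
$$\mathcal E=\sum_{t,t'=0}^TK_{tt'}\langle z_t,z_{t'}\rangle-4s\langle f_0,z_0\rangle-4s\langle g,z_T\rangle+4s.$$
Here $K$ is positive definite and tridiagonal. Its off-diagonal entries are $-(s^2-1)$. Its diagonal entries are $2(s^2+1)$, except that $K_{00}=K_{TT}=(s+1)^2$.

Using $(s^2-1)q=(s-1)^2$ and $(s^2-1)/q=(s+1)^2$, direct multiplication gives
$$(K^{-1})_{tt'}=\frac{q^{|t-t'|}}{4s}.$$
Completing the square,
$$\min\mathcal E=4s-4s^2\cdot\frac{2+2q^T\Phi}{4s}=2s\big(1-q^T\Phi\big).\qquad∎$$

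**Corollary V.2.** If $27^{-T/s}\ge4\varepsilon$, an $\varepsilon$-estimate of $J$ distinguishes $\Phi\ge3/5$ from $|\Phi|\le1/100$.

*Proof.* Let $J_1<J_0$ be the values at $\Phi=3/5$ and $\Phi=1/100$, and put $\tau=T/s$. For $s\ge2$ we have $q^s\ge1/9$. Also $\tau+2\le2\cdot3^\tau$. Therefore
$$\ln\frac{J_0}{J_1}\ge\frac{J_0-J_1}{J_0}\ge\frac{1.18\,q^T}{\tau+2}>\frac{27^{-\tau}}2\ge2\varepsilon.\qquad∎$$

### B. Lower Bound and Completeness

*Proof of the lower bound in Theorem I.4(a).* Take
$$h=1,\qquad s=\sqrt{\kappa/2}-1,\qquad T=r=\Big\lfloor s\log_{27}\frac1{4\varepsilon}\Big\rfloor.$$
Since $\kappa\ge18$, we have $s\ge\max\{2,\sqrt\kappa/3\}$ and $I\preceq Q\preceq\kappa I$. One evaluation of $Q$ can be answered with at most one query to $f_0$ or $f_1$. By Corollary V.2 and Theorem II.6, an $\varepsilon$-estimate needs $\Omega(2^{r/2}/r)$ evaluations. This is $(1/\varepsilon)^{\Omega(\sqrt\kappa)}$ once $\varepsilon_0$ is small enough. ∎

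*Proof of Theorem I.4(b).* Theorem I.3 gives a polynomial-time quantum algorithm. For hardness, take circuits for $f_0,\dots,f_h$ and set $s=T=hr$. Then Eq. (4) has a polynomial-size circuit, and $\kappa=2(T+1)^2$ is polynomial. Corollary V.2 applies with $\varepsilon=10^{-3}$, and Theorem II.6 gives the claim. ∎

### C. A Matching Classical Estimator

**Theorem V.3.** For $m\ge1$ agents, $\kappa\ge2$ and $\varepsilon\le1/2$, a classical algorithm finds an $\varepsilon$-estimate of $J$ with probability $2/3$ using $(m+1)^{O(\sqrt\kappa\log(1/\varepsilon))}$ samples.

The case $m=2$ completes the proof of Theorem I.4.

*Proof.* Let $P_i$ project onto the coordinates of agent $i$, let $P_0$ project onto coordinate $0$, and let $Y_0$ be constant. The projector onto $\mathbb Ce\oplus\mathcal S$ is $\Pi=\sum_{i=0}^mP_i\,\mathbb E[\,\cdot\mid Y_i]$. Put
$$t_0=\frac{\kappa+1}{\kappa-1},\qquad\tilde Q=t_0-\frac{2Q}{\kappa-1},$$
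so that $\|\tilde Q_k\|\le1$. Let $B=\Pi\tilde Q\Pi$, acting on the range of $\Pi$. Stationarity says that $\Pi Qx=Je$, and $\langle e,x\rangle=1$. Hence
$$F:=\langle e,(t_0-B)^{-1}e\rangle=\frac{\kappa-1}{2J}\ge\frac14.$$

Let $C_D$ be the Chebyshev polynomial of degree $D=\lceil\frac12\sqrt\kappa\ln\frac8\varepsilon\rceil$, so that $C_D(t_0)\ge\frac12\exp(2D/\sqrt\kappa)\ge4/\varepsilon$. The polynomial
$$\pi(t)=\frac{1-C_D(t)/C_D(t_0)}{t_0-t}$$
satisfies $|\langle e,\pi(B)e\rangle-F|\le\varepsilon F/4$. It has degree less than $D$ and is bounded by $\kappa$ on $[-1,1]$, so its Chebyshev coefficients are at most $2\kappa$ in absolute value. The monomial coefficients of $C_j$ have absolute sum at most $3^j$. Those of $\pi$ thus have absolute sum at most $\kappa3^D$.

It therefore suffices to estimate each moment $\langle e,B^je\rangle$, for $1\le j<D$, within $\varepsilon/(16\kappa3^D)$. Draw $k_1\sim p$. For $l<j$, draw $i_l$ uniformly from $\{0,\dots,m\}$, and draw $k_{l+1}$ from $p$ conditioned on $Y_{i_l}=Y_{i_l}(k_l)$. Expanding each $\Pi$ shows that
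$$(m+1)^{j-1}\big(\tilde Q_{k_1}P_{i_1}\tilde Q_{k_2}\cdots P_{i_{j-1}}\tilde Q_{k_j}\big)_{00}$$
has mean $\langle e,B^je\rangle$. Its absolute value is at most $(m+1)^D$. Since $\kappa/\varepsilon\le2^{O(D)}$, Hoeffding's inequality and a union bound show that $(m+1)^{O(D)}$ samples suffice. ∎

## VI. Discussion and Application

### A. Equilibria of Bayesian Games

Theorem III.4 allows indefinite matrices, so it also covers agents whose interests differ. Let $G$ be a real random matrix with $G+G^{\mathsf T}\succeq2I$ and $\|G\|\le\kappa$. Let $g$ and $u$ be real random vectors of length at most $1$. The *equilibrium* is the strategy profile $x$ with $\mathbb E[(Gx-g)^i\mid Y_i]=0$ for every agent $i$.

**Corollary VI.1.** With probability at least $1-\delta$, one can estimate $\mathbb E[u^{\mathsf T}x]$ within $\kappa/n$ using $O(n\log\frac1\delta)$ experiments for $(G,g,u)$.

*Proof.* The compression of $G$ to strategy profiles has symmetric part at least $I$. So $x$ exists, is unique, and has $\|x\|\le1$. The same holds for the profile $z$ with $\mathbb E[(G^{\mathsf T}z+u)^i\mid Y_i]=0$. Give each agent two actions, and let
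$$Q=\begin{pmatrix}0&u^{\mathsf T}&-g^{\mathsf T}\\u&0&G^{\mathsf T}\\-g&G&0\end{pmatrix}.$$
Then $(1,x,z)$ is stationary, with value $2\,\mathbb E[u^{\mathsf T}x]$. Apply Theorem III.4 with $a=\sqrt3$ and $b=2\kappa+4$. ∎

With $G=I$, no signals and constant $u$, this quantity is the directional mean used in Refs. [1, 3].

### B. The Advantage at Fixed Parameters

For general operator means, the classical cost is not bounded by any function of $\kappa$ and $\varepsilon$. Let $(\sigma,j,b)$ be uniform in $\{\pm1\}\times\{0,1\}\times\{0,1\}^r$, and let
$$Q=\tfrac12\big(3+\sigma f_j(b)\big)\in\{1,2\}.$$
Take $e=|\mathbf 1\rangle$, and let $\mathcal S$ consist of the functions $\sigma z_j(b)$ with $z_1=Hz_0$. The cost is $\frac32(1+\|z_0\|^2)+\frac12\langle f_0+Hf_1,z_0\rangle$, whose minimum is
$$J=\frac32-\frac{1+\Phi}{12}.$$
By Remark IV.2, this is an operator mean of numbers in $[1,2]$. A $10^{-3}$-estimate takes $O(1)$ quantum experiments and $\Omega(\sqrt{|\Omega|}/\log|\Omega|)$ classical evaluations. Here the Fourier transform is built into the constraint. In the team of Sec. V it arises from local costs and overlapping observations.

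### C. Practical Considerations

Theorem I.2 counts experiments only, and the reflection from Lemma IV.1 need not have a small circuit. Theorem I.3 is efficient whenever the outcome can be coherently resampled given each signal.

The algorithms return expected costs and average actions. They do not return the action of an agent at a prescribed signal.

The lower bound is a worst-case statement about black-box evaluation of $Q$. When the code is visible, Theorem I.4(b) rules out a classical polynomial-time algorithm unless PromiseBPP equals PromiseBQP. We make no claim about typical instances.

## VII. Conclusion

Changing the reflection of the generalized Grover operator changes the mean that it estimates, at no extra cost in experiments. This gives the rate $\sqrt\kappa/\varepsilon$ for all operator means and all quadratic team problems, and the rate is optimal for both classes. For two agents with different information, classical Monte Carlo needs $\varepsilon^{-\Theta(\sqrt\kappa)}$ evaluations, so the quantum speedup is exponential.

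## Appendix A: Proof of Lemma II.4

Start with $(\ell,\rho)=(0,\rho_0)$. While $\rho>\eta$, take the majority $\sigma\in\{\pm1\}$ of repeated tests, and replace $(\ell,\rho)$ by $(\ell+\sigma\rho/4,\,3\rho/4)$. Output the final $\ell$.

The new interval $[\ell-\rho,\ell+\rho]$ is the old one with its outer quarter on the side $-\sigma$ removed. It still contains $w$ if the old center was within $\rho/2$ of $w$, or if $\sigma$ is correct.

In the $j$-th round from the end, use $O(j+\log\frac1\delta)$ repetitions. By Hoeffding's inequality, $w$ is lost in that round with probability at most $2^{-j}\delta$. These probabilities sum to at most $\delta$. In that round $\rho\ge(4/3)^{j-1}\eta$, so the total cost is
$$O\Big(\frac A\eta\sum_{j\ge1}\big(\tfrac34\big)^j\big(j+\log\tfrac1\delta\big)\Big)=O\Big(\frac A\eta\log\frac1\delta\Big).\qquad∎$$

## References

[1] L. Tang, *More-efficient quantum multivariate mean value estimator from generalized Grover operator*, arXiv:2504.06940.

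[2] R. Kothari and R. O'Donnell, *Mean estimation when you have the source code; or, quantum Monte Carlo methods*, SODA (2023).

[3] A. Cornelissen, Y. Hamoudi, and S. Jerbi, *Near-optimal quantum algorithms for multivariate mean estimation*, STOC (2022), arXiv:2111.09787.

[4] Y. Sun, G. Wang, and J. Blanchet, *Optimal quantum speedups for repeatedly nested expectation estimation*, arXiv:2602.08120.

[5] M. Raat, M. Incerti-Medici, J. R. Wootton, E. van Nieuwenburg, and D. Bultrini, *How fast can a parent estimate the value of their children? A quantum algorithm for stochastic games*, arXiv:2609.35511.

[6] F. Kubo and T. Ando, *Means of positive linear operators*, Math. Ann. **246** (1980).

[7] J. Lawson and Y. Lim, *Monotonic properties of the least squares mean*, Math. Ann. **351** (2011).

[8] Y. Lim and M. Pálfia, *Matrix power means and the Karcher mean*, J. Funct. Anal. **262** (2012).

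[9] R. Radner, *Team decision problems*, Ann. Math. Statist. **33** (1962).

[10] A. Belovs, S. Jeffery, and D. Yolcu, *Taming quantum time complexity*, Quantum **8** (2024).

[11] T. Ito and S. Jeffery, *Approximate span programs*, Algorithmica **81** (2019).

[12] S. Apers and S. Piddock, *Elfs, trees and quantum walks*, arXiv:2211.16379.

[13] S. Chakraborty, A. Gilyén, and S. Jeffery, *The power of block-encoded matrix powers*, ICALP (2019).

[14] B. Zhan, S. Kimmel, and A. Hassidim, *Super-polynomial quantum speed-ups for Boolean evaluation trees with hidden structure*, ITCS (2012), arXiv:1101.0796.

[15] J. Agler, J. E. McCarthy, and N. J. Young, *Operator monotone functions and Löwner functions of several variables*, Ann. of Math. **176** (2012).

[16] M. Pálfia, *Löwner's theorem in several variables*, J. Math. Anal. Appl. **490** (2020).

[17] S. Aaronson and A. Ambainis, *Forrelation: a problem that optimally separates quantum from classical computing*, SIAM J. Comput. **47** (2018).

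[18] A. W. Harrow, A. Hassidim, and S. Lloyd, *Quantum algorithm for linear systems of equations*, Phys. Rev. Lett. **103**, 150502 (2009).

[19] A. Montanaro and C. Shao, *Quantum and classical query complexities of functions of matrices*, STOC (2024).

[20] A. Nayak and F. Wu, *The quantum query complexity of approximating the median and related statistics*, STOC (1999).
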